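# On Complete Verification Games for HyperLTL without Complementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperLTL model checking can be approximated by a game in which witnesses for existential quantifiers are built move by move. Beutner and Finkbeiner used partial information to make such a game sound for every quantifier prefix, but their game is incomplete. Winter and Zimmermann obtain completeness by adding prophecies, which they compute by repeated automata complementation, and they ask whether complementation can be avoided. We show that it can. For finite Kripke structures and arbitrary prefixes, we extend the Beutner–Finkbeiner game to a sound and complete game under hierarchical information. The extension is built in time polynomial in the size of the original game, which includes a deterministic automaton for the quantifier-free body. For $n$ quantifiers, $n-1$ members of the verifying coalition have partial information. For $n\ge3$, no polynomial-time construction can use fewer unless $(n-2)\text{-EXPSPACE}=(n-2)\text{-EXPTIME}$. We also show that prophecies cannot give small games: for even $n\ge4$, they can require a blow-up by a tower of $n-2$ exponentials.

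## I. Introduction

Many system requirements speak about several executions at once. Such requirements are called hyperproperties [1], and HyperLTL [2] expresses them by quantifying over traces. For instance, if $l$ is public and $h$ is secret, then

$$\forall\pi_1.\forall\pi_2.\exists\pi_3.\ \mathsf G\big((l_{\pi_1}\leftrightarrow l_{\pi_3})\land(h_{\pi_2}\leftrightarrow h_{\pi_3})\big)$$

says that every public behavior is compatible with every secret. Statements about what one agent knows of another agent's knowledge need further quantifier alternations. The classical model-checking algorithm [2], [3] complements an $\omega$-automaton at each alternation.

*Verification Games.* Coenen et al. [4] instead let a verifier build the existential traces of a $\forall^*\exists^*$ formula in response to a refuter who builds the universal ones. Beutner and Finkbeiner [6] extend this to all prefixes. Their game $\mathcal G$ has one player per trace variable, and each player sees only the traces quantified up to its own. Their main theorem is that $\mathcal G$ is sound. They prove completeness for $\exists^*\forall^*$ formulas and conjecture that prophecies, which disclose facts about the future of a trace, give completeness in general.

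*Prophecies and Complementation.* The strongest result we know in this direction is due to Winter and Zimmermann [7]. They prove that $\omega$-regular prophecies give a complete game for every prefix, generalizing the $\forall^*\exists^*$ case [5]. Their prophecies come from automata for the quantified subformulas. Building the game thus requires the complementations that games were meant to replace. They leave open whether a sound and complete game can avoid them.

*A Complete Game of Polynomial Size.* We answer this question positively. We interleave $\mathcal G$ with a fixed protocol that has one numerical parameter $L$. The resulting game is sound for every $L$ (Theorem 1), and the verifying side wins it whenever it wins $\mathcal G$. It is complete once $L$ exceeds an explicit polynomial bound (Theorem 2). Hence a sound and complete game can be computed from $\mathcal G$ in polynomial time, with a degree that does not depend on the prefix (Corollary 1).

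*Boards and Timers.* Our game contains no precomputed prophecies. Instead, player $p-1$ writes down candidates for the $p$-th trace on a *board*. The refuter must follow one surviving line of candidates, and player $p$ reads its moves off that line. The refuter's choice is hidden from the author of the board, so it can always be made correctly. Boards may be non-elementarily wide. The game keeps track of them using *timers*, each run by one player and checked by a better informed one.

*Lower Bounds.* For $n\ge 3$ quantifiers, our number of partially informed coalition members is optimal unless $(n-2)$-EXPSPACE collapses to $(n-2)$-EXPTIME (Theorem 3). Moreover, leaving the prophecy format of [6] is necessary. Within it, even arbitrary $\omega$-regular prophecies force games of non-elementary size (Theorem 4).

*Scope.* We do not lower the worst-case cost of model checking. That cost moves from constructing the game to finding strategies, and the strategies in our completeness proof do use determinized automata. All sizes are measured with a deterministic automaton for the body of the formula as part of the input. The proofs of our results are in the appendices.

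## II. Preliminaries

We write $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$.

*Kripke Structures.* As in [6], a Kripke structure $\mathcal K=(S,s_{\mathit{init}},\mathbb D,\kappa,\ell)$ has finitely many states $S$, a separate initial state, directions $\mathbb D$, a transition function $\kappa:(S\cup\{s_{\mathit{init}}\})\times\mathbb D\to S$, and a labeling $\ell$ of states by sets of atomic propositions. We may assume $|\mathbb D|\le|S|$. Paths are infinite and begin in $s_{\mathit{init}}$. The trace of a path is its sequence of labels.

*HyperLTL.* A formula has the form $\varphi=\mathsf Q_1\pi_1\ldots\mathsf Q_n\pi_n.\,\psi$ with $\mathsf Q_p\in\{\forall,\exists\}$. The body $\psi$ is an LTL formula over atoms $a_{\pi_p}$, and the quantifiers range over the traces of $\mathcal K$. We call an index $p$ universal or existential according to $\mathsf Q_p$. We put $\varphi_p=\mathsf Q_{p+1}\pi_{p+1}\ldots\mathsf Q_n\pi_n.\,\psi$ and evaluate formulas on paths through their traces.

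*Automata.* A sequence of colors is *even* if the least color occurring infinitely often is even. A deterministic parity automaton (DPA) accepts a word if its run is even. A DPA with $r$ states may be assumed to use colors in $\{0,\dots,r\}$, and it is complemented by adding one to all colors. NBA stands for nondeterministic Büchi automaton.

**Lemma 1** ([8, Thm. 3.10]). *An NBA with $N$ states has an equivalent DPA with at most $2N^NN!\le2^{N^2}$ states.*

*Games under Partial Information.* We use turn-based multiplayer parity games on finite graphs. Each player observes vertices up to an equivalence relation, and a strategy maps sequences of observations to directions. A coalition wins if its members have strategies such that all plays consistent with them are even. Information is *hierarchical* if the equivalence relations are linearly ordered by inclusion.

**Lemma 2** (standard; see [9]–[11]). *Fix $k\ge1$. Parity games under hierarchical information in which at most $k$ coalition members have partial information can be solved in $k$-fold exponential time.*

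The algorithm starts from an alternating tree automaton of polynomial size that reads the strategies of these $k$ players. It eliminates them one by one, removing alternation once for each.

## III. Game-Based Verification under Partial Information

Fix $\mathcal K$, a formula $\varphi$ with $n\ge2$ quantifiers, and a DPA for $\psi$ with state set $Q$.

**Definition 1** ($\mathcal G_{\mathcal K,\varphi}$, [6]). A vertex $\langle s_1,\dots,s_n,q,p\rangle$ holds a state for each of $n$ copies of $\mathcal K$, a state $q\in Q$ that determines its color, and a turn $p$. Initially all components are in their initial states and $p=1$. Player $p$ moves copy $p$ along a direction, and the turn passes on cyclically. On a move of player 1, the DPA also reads the labels of the states held before the move. Player $p$ observes the turn and $s_1,\dots,s_p$.

We write $\mathcal G$ for this game and $|\mathcal G|=n(|S|+1)^n|Q|$ for its number of vertices. A play builds $n$ paths, and it is even iff they satisfy $\psi$. If the existential players win $\mathcal G$, then $\mathcal K\models\varphi$ [6, Thm. 1]. The converse fails.

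**Example 1.** Suppose that $\mathcal K$ can set $a$ freely after its initial state. Then both

$$\varphi_{\mathsf X}=\forall\pi_1.\exists\pi_2.\ \mathsf{XG}(a_{\pi_2}\leftrightarrow\mathsf Xa_{\pi_1})\quad\text{and}\quad\varphi_{\mathsf{GF}}=\forall\pi_1.\exists\pi_2.\ (\mathsf Xa_{\pi_2})\leftrightarrow\mathsf{GF}a_{\pi_1}$$

hold. Player 2 loses both games, since player 1 can contradict any guess about the future of $\pi_1$.

## IV. Game-Based Verification with Boards

### A. Boards

A *board letter* is a triple $(g,f,d)\in\{0,1,2\}\times\{0,1\}\times\{-1,0,1\}$. We call the positions of an infinite word of such letters *cells*.

- A *row* begins at each cell with $g=2$, and a *segment* begins at each cell with $g\ge1$.
- The *frontier* of a row is its first segment that begins with $f=1$. The cells of the row after the frontier are *outer*.
- The *pointer* of cell $t$ is $t+d(t)$.

The word is *well-formed* if $g(0)=2$, no row ends without a frontier, every pointer stays in its row, and the pointer of every non-outer cell stays in its segment.

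**Definition 2.** A *board of width $w$* is a well-formed word whose rows all have length $w$ and are cut into segments in the same way. The *parent* of a cell $t\ge w$ is $t+d(t)-w$. A *thread* is a sequence of cells $t_0,t_1,\dots$ such that $t_0$ lies in the first row and each $t_i$ is the parent of $t_{i+1}$. It is *fair* if finitely many of its cells are outer and infinitely many lie in a frontier.

Boards can express questions about the future, and each such question has an answer.

**Lemma 3.** *Suppose the frontier of row $i$ of a board is its $k_i$-th segment, and let $k=\liminf_ik_i$. A thread is fair iff it eventually stays in the $k$-th segment. Every board has a fair thread.*

**Example 2.** Boards of width 2 suffice for Example 1.

For $\varphi_{\mathsf X}$, use one segment whose two cells stand for the possible next values of $a_{\pi_1}$. Once that value is known, let both cells of the next row point to the correct column. Every thread then predicts $\pi_1$.

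For $\varphi_{\mathsf{GF}}$, use two one-cell segments with $d=0$. Make the first the frontier when $a_{\pi_1}$ currently holds, and the second otherwise. The unique fair thread begins in the first column iff $a_{\pi_1}$ holds infinitely often.

### B. Timers

To follow a thread, the game must measure the width of a board. For $L\ge1$, define

$$\lambda_n=L,\qquad\lambda_p=\lambda_{p+1}\,2^{\lambda_{p+1}}\quad(2\le p<n).$$

Timer $p$, for $2\le p\le n$, is driven by a bit sequence $x_p$ and is initially idle. If it is idle at step $t$ and $x_p(t)=1$, it *starts*. It then ignores $x_p$ until it *rings* at a step $u>t$, and it counts as idle again at step $u$. We call $(t,u)$ a *jump* of length $u-t$, where $u=\infty$ if the timer never rings.

Timer $n$ rings at $u=t+L$. For $p<n$, ringing is determined by two further bit sequences $b_p$ and $z_p$. Cut the steps from $t$ onward into *blocks*: one begins at $t$, and another begins at each later step with $b_p=1$. The timer rings at the first step that directly follows a block on which $z_p$ is constantly 1.

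For $t\le t'<u$ and $t'<t''<\infty$, the jump *passes the test* $(t',t'')$ if:

- **(a)** when a block begins at $t'$, the next block begins at $t''$; and
- **(b)** when $t''<u$, we have $z_p(t'')\ne z_p(t')$ iff $z_p$ is 1 at all steps that precede $t'$ in its block.

The jump *counts* if its blocks have length $\lambda_{p+1}$ and $z_p$ spells $0,1,\dots,2^{\lambda_{p+1}}-1$ on them, least significant bit first.

**Lemma 4.** *A jump $(t,u)$ of timer $p<n$ counts iff $z_p$ is 0 on its first block and it passes the tests $(t',t'+\lambda_{p+1})$ for all $t\le t'<u$. A jump that counts has length $\lambda_p$.*

### C. The Extended Game

All players $1,\dots,n$, including those with universal index, now form a coalition against a separate refuter.

**Definition 3** ($\widehat{\mathcal G}_L$). The game maintains a vertex of $\mathcal G$ and proceeds in steps $t=0,1,\dots$, each with three parts.

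1. Player 1 writes a bit $\mathit{go}(t)$.
2. For $p=2,\dots,n$ in turn: player $p-1$ writes a board letter $\beta_p(t)=(g_p(t),f_p(t),d_p(t))$; the refuter writes $x_p(t)$; and, if $p<n$, player $p$ writes $b_p(t)$ and $z_p(t)$.
3. If $\mathit{go}(t)=1$, one move of $\mathcal G$ is made. When it is the turn of copy $p$, the direction is chosen by player $p$ if $p$ is existential and by the refuter otherwise.

We assign *level* 1 to $\mathit{go}$, level $p-1$ to $\beta_p$, and level $p$ to $x_p,b_p,z_p$ and copy $p$. Player $p<n$ observes the position within the step, the turn in $\mathcal G$, and all items of level at most $p$. Player $n$ and the refuter observe everything.

The coalition must obey three *rules*.

- **(G)** $\mathit{go}=1$ holds infinitely often.
- **(T)** For $p<n$, every jump $(t,u)$ of timer $p$ has $z_p=0$ on its first block. It also passes the test $(t',u')$ for every finite jump $(t',u')$ of timer $p+1$ with $t\le t'<u$.
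- **(B)** Every $\beta_p$ is well-formed. For every finite jump $(t,u)$ of timer $p$, we have $g_p(u+1)=g_p(t)$, and if $g_p(t)=2$, then no row begins at $t+1,\dots,u$.

The refuter *keeps promise $p$* if timer $p$ has infinitely many jumps $(t_0,u_0),(t_1,u_1),\dots$ such that, with respect to $\beta_p$:

- $t_0$ lies in the first row, and $t_{i+1}+d_p(t_{i+1})=u_i+1$ for all $i$; and
- finitely many $t_i$ are outer, and infinitely many lie in a frontier.

The coalition wins a play if it obeys all rules and, in addition, some promise is broken or the play of $\mathcal G$ is even.

If $\beta_p$ is a board of width $\lambda_p+1$ and all jumps of timer $p$ have length $\lambda_p$, then promise $p$ says exactly that the starting times form a fair thread.

Timer $p$ thus serves two purposes. Player $p-1$ cannot see it, so it tests that player's board and counter at unpredictable places. Player $p$ can see it, and learns from it which thread the refuter follows.

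### D. Soundness

**Theorem 1.** *For every $L\ge1$, if the coalition wins $\widehat{\mathcal G}_L$, then $\mathcal K\models\varphi$.*

Nothing provable with $\mathcal G$ is lost. If the existential players win $\mathcal G$, the coalition wins every $\widehat{\mathcal G}_L$ as follows. It always sets $\mathit{go}=1$, lets all jumps count, writes one-segment boards of width $\lambda_p+1$ with $d=0$, and moves as in $\mathcal G$.

### E. Hierarchical Information

The large numbers $\lambda_p$ with $p<n$ do not occur in Definition 3, and the game never stores them.

**Lemma 5.** *$\widehat{\mathcal G}_L$ can be represented as a parity game under hierarchical information with at most $2^{O(n)}L\,|Q|^2\,|\mathcal G|$ vertices. It is computable from $\mathcal G$ and the quantifier prefix in time polynomial in $|\mathcal G|$ and $L$.*

## V. Completeness for Arbitrary Prefixes

The key fact is that a board can be written online so that all its fair threads are accepting runs of a given NBA. An *idle row* has $d=0$ throughout and the same frontier as the preceding row, or the first segment as frontier if there is no preceding row.

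**Lemma 6.** *Let $\mathcal B$ be an NBA with $N$ states and one initial state, in which every finite word has a run. Let $w\ge2N^2$. There is a number $\rho$ and a map that assigns to each nonempty word $a_1\cdots a_i$ a batch of $\rho$ rows, together with a labeling of the last of these rows by states of $\mathcal B$, with the following properties.*

*For every infinite word $a_1a_2\cdots$, concatenate the batches of its prefixes, inserting finitely many idle rows before each.*

1. *The result is a board of width $w$.*
2. *If $\mathcal B$ accepts the word, then the labels on any fair thread, preceded by the initial state, form an accepting run on it.*

We apply this to automata that guess witnesses for the existential quantifiers. These automata occur only in the coalition's strategies. Put

$$M=(|S|+1)\,|Q|\,(|Q|+1),\qquad L^*=6M^2.$$

**Theorem 2.** *If $\mathcal K\models\varphi$ and $L\ge L^*$, then the coalition wins $\widehat{\mathcal G}_L$.*

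Since $2^n$, $|S|$ and $|Q|$ are all at most $|\mathcal G|$, Theorems 1 and 2 and Lemma 5 give our main result.

**Corollary 1.** *For every finite $\mathcal K$ and every HyperLTL formula $\varphi$ with $n\ge2$ quantifiers, $\mathcal K\models\varphi$ iff the coalition wins $\widehat{\mathcal G}_{L^*}$. This game has hierarchical information, and $n-1$ coalition members have partial information. It is computable from $\mathcal G$ and the prefix in time $|\mathcal G|^{O(1)}$, with an absolute constant in the exponent.*

By Lemma 2, for fixed $n$ the game can be solved in $(n-1)$-fold exponential time. Our coalition is larger than that of $\mathcal G$, and this appears unavoidable.

**Theorem 3.** *Fix $n\ge3$. Suppose a polynomial-time algorithm maps each $\mathcal G_{\mathcal K,\varphi}$ with $n$ quantifiers, together with its prefix, to a parity game under hierarchical information that the coalition wins iff $\mathcal K\models\varphi$. If at most $n-2$ coalition members ever have partial information in these games, then $(n-2)\text{-EXPSPACE}=(n-2)\text{-EXPTIME}$.*

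## VI. Prophecy Variables

We now compare our game with the prophecy mechanism of [6], allowing $\omega$-regular prophecies as in [5], [7]. Let the prefix be $\forall\pi_1\exists\pi_2\ldots\forall\pi_{n-1}\exists\pi_n$.

For each odd $p$, choose a finite set $\Xi_p$ of $\omega$-regular properties of $p$-tuples of traces, and a fresh proposition for each property. Let $\mathcal K^P$ be $\mathcal K$ with these propositions set freely after the initial state. The condition $\mathit{Prem}$ says that, at each position $i\ge1$, the proposition for $\xi\in\Xi_p$ holds on $\pi_p$ iff the suffixes of $\pi_1,\dots,\pi_p$ from $i$, restricted to the original propositions, satisfy $\xi$.

A *prophecy game* for $\mathcal K$ and $\varphi$ is the game of Definition 1 for $\mathcal K^P$ and any DPA for $\mathit{Prem}\to\psi$.

**Theorem 4.** *There is a fixed Kripke structure $\mathcal K$ such that, for all even $n\ge4$ and all $L\ge1$, some formula $\varphi$ with $n$ alternating quantifiers has the following properties.*

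1. *$\mathcal K\models\varphi$, and $|\mathcal G_{\mathcal K,\varphi}|\le2^{O(n)}L$ for a suitable DPA.*
2. *Every prophecy game for $\mathcal K$ and $\varphi$ that the existential players win has at least $\exp_{n-2}(L)$ vertices.*

This bound is unconditional and does not depend on how the prophecies are found. A prophecy game must store the pending predictions in its vertices, whereas our game leaves that task to the players.

## VII. Related Work

*Games for Hyperproperties.* The closest works are [6], whose game we extend and whose Skolem-function argument we adapt, and [7], which first proved completeness for all prefixes. Prophecies originate with Abadi and Lamport [17]. Our promises follow the idea from [4], [5] of excusing the verifier when the refuter mispredicts. Kuske, Winter and Zimmermann [18] have recently used prophecy games for context-free hyperproperties.

*Counters and Partial Information.* Nested counters are due to Stockmeyer [12]. Our timers follow the version of Sistla, Vardi and Wolper [13]. Checking long computations by tests hidden from a player goes back to Peterson and Reif [11]; see also [19]. Their hardness results already imply that, for a fixed prefix, *some* polynomial reduction from model checking to hierarchical games exists, by simulating a Turing machine that decides the problem. Corollary 1 instead extends the verification game itself: witnesses are still built move by move, old strategies remain usable, and the added protocol depends only on $n$ and $L$. The space lower bound underlying Theorem 3 is known [16]. We derive the version we need from our timers.

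*Büchi Automata.* Lemma 6 prunes runs by lexicographic profiles, following Fogarty et al. [14]. Ordering candidates by age and signaling their progress are ideas from the determinization constructions of Safra [15] and Piterman [8].

## VIII. Conclusion and Future Work

The partial-information game for HyperLTL over finite systems can be made complete at polynomial cost in its size, and prophecy games cannot achieve this. Soundness holds for every $L$, so small values can be tried first. It remains to be seen how wide the boards must be on practical instances, and how they are best exposed to a user in an interactive proof.

## Appendix A. Boards, Timers, and Size

**Proof of Lemma 3.** A non-outer cell has its parent in the segment with the same number. A fair thread therefore eventually stays in one segment, say the $j$-th. Fairness gives $j\le k_i$ for almost all $i$ and $j=k_i$ for infinitely many, so $j=k$. Conversely, a thread that eventually stays in segment $k$ is fair by the definition of $k$.

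Choose $i_0$ with $k_i\ge k$ for all $i\ge i_0$. The cells of segment $k$ in rows $i\ge i_0$ form an infinite, finitely branching forest whose finitely many roots lie in row $i_0$. König's lemma gives an infinite path. Adding the ancestors of its first cell yields a fair thread. ∎

**Proof of Lemma 4.** Incrementing a binary number flips a bit iff all less significant bits are 1. So a jump that counts passes the tests.

Conversely, (a) forces every block beginning in $[t,u)$ to have length $\lambda_{p+1}$. Then (b) makes each block in $[t,u)$ after the first the increment of its predecessor. The first block is zero, so the all-ones block is the $2^{\lambda_{p+1}}$-th, and $u-t=\lambda_p$. ∎

**Proof of Lemma 5.** A vertex stores a vertex of $\mathcal G$, the position within the step, the last letter of each written sequence, and the states of deterministic monitors. The monitors are updated at the end of each step and are hidden from players $1,\dots,n-1$. The observation relations are nested by definition.

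Timer $n$ needs $O(L)$ states. Each other timer only records whether it is running, whether it is in its first block, and whether the current block has been all ones so far. For each board, constant memory determines whether the current cell is outer, in a frontier, or in the first row.

For fixed $p$, rules (T) and (B) and the first item of promise $p$ are safety conditions on the letters, starts and rings. The jumps of one timer do not overlap, so boundedly many comparisons are pending at any time. Constant memory thus suffices for each, and all monitors together have $2^{O(n)}L$ states.

Define three events:

- $e_1$: $\mathit{go}=1$, and neither (T) nor (B) has been violated so far.
- $e_2$: some timer starts at an outer cell now, or the first item of some promise has been violated.
- $e_3$: a cyclic counter, which waits in turn for each timer to start in a frontier, completes a cycle.

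The winning condition is

$$\mathsf{GF}e_1\land(\mathsf{FG}\neg e_3\lor\mathsf{GF}e_2\lor\text{the colors of }\mathcal G\text{ are even}).$$

We add the disjunct $\mathsf{GF}e_2$ by giving $e_2$ a new least even color. We add $\mathsf{FG}\neg e_3$ by storing the least color since the last $e_3$, emitting it at $e_3$, and emitting a new greatest even color otherwise. The conjunct $\mathsf{GF}e_1$ is added in the same way, with an odd color. Each of the last two operations multiplies the size by $O(|Q|)$. The construction is an explicit product, which gives the time bound. ∎

## Appendix B. Soundness

**Proof of Theorem 1.** Fix winning strategies $\sigma$. A $\sigma$-play is determined by the refuter's choices: the sequences $x_p$, and a sequence of directions for each universal copy. The order of turns depends only on $\mathit{go}$, and players $1,\dots,p$ observe no item above level $p$. Induction along the play therefore gives:

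> **(∗)** The items of level at most $p$ depend only on the refuter's choices of level at most $p$.

*Claim 1. In every $\sigma$-play, every jump of timer $p$ has length $\lambda_p$.*

We use downward induction, and the case $p=n$ holds by definition. Let $p<n$, let $(t,u)$ be a jump of timer $p$, and let $t\le t'<u$. Replace $x_{p+1}$ by the sequence whose only 1 is at $t'$. By (∗), the new $\sigma$-play has the same $x_p,b_p,z_p$, and hence the same jump $(t,u)$.

By induction, timer $p+1$ now has the jump $(t',t'+\lambda_{p+1})$. The new play is winning, so (T) says that this test is passed and that the first block is zero. As $t'$ was arbitrary, Lemma 4 proves the claim.

*Claim 2. In every $\sigma$-play, $\beta_p$ is a board of width $\lambda_p+1$.*

For any $t$, replace $x_p$ by the sequence whose only 1 is at $t$. By (∗), $\beta_p$ is unchanged. By Claim 1, rule (B) applies to the jump $(t,t+\lambda_p)$. So $\beta_p$ is well-formed, $g_p$ has period $\lambda_p+1$, and the first row has exactly this length. This proves the claim.

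Now fix a fair thread for every board, using Lemma 3, and a sequence of directions for every path. Given paths $\tau_p$ for the universal indices, we define the refuter's choices by increasing level.

- If $p$ is universal, the refuter follows $\tau_p$ in copy $p$.
- For $p\ge2$, the choices below level $p$ already determine the entire board $\beta_p$, by (∗) and Claim 2. The refuter sets $x_p=1$ exactly at the cells of its fixed fair thread.

Consecutive cells of a thread are at least $\lambda_p$ apart. By Claim 1, they are therefore exactly the starting times of timer $p$, so every promise is kept. Since $\sigma$ wins, (G) holds and the play of $\mathcal G$ is even. It thus builds $n$ infinite paths that satisfy $\psi$.

For existential $p$, the refuter's choices up to level $p$ depend only on the universal $\tau_j$ with $j<p$. By (∗), so does the path in copy $p$. These dependencies are Skolem functions witnessing $\mathcal K\models\varphi$. ∎

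## Appendix C. Completeness

**Proof of Lemma 6.** Fix an order on the states of $\mathcal B$ and an input $a_1a_2\cdots$. Everything we define at time $i$ depends only on $a_1\cdots a_i$.

*A tree of runs.* The nodes of depth $i$ are the pairs $(i,q)$ with $q$ reachable on $a_1\cdots a_i$. Each has a *profile* in $\{0,1\}^i$, which is empty for the root. The parent of $(i+1,q)$ is a node $(i,q')$ of lexicographically greatest profile among those with an $a_{i+1}$-transition to $q$, with ties broken by the order. Its profile is that of its parent, followed by 1 if $q$ is accepting and by 0 otherwise. Each depth has between 1 and $N$ nodes, and branches of the tree are runs.

If $\mathcal B$ has an accepting run $r$, then the tree has an accepting branch. To see this, let $h_i$ be the profile of $(i,r_i)$. The first $i$ bits of $h_{i+1}$ are lexicographically at least $h_i$. So the prefixes of each fixed length are nondecreasing, and they converge to the prefixes of an infinite word $h$. Each $h_i$ is at most the prefix of $h$ of length $i$.

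If $h=y0^\omega$, then for large $i$ the word $h_i$ begins with $y$ and hence equals $y0^{i-|y|}$. But infinitely many $h_i$ end in 1. So $h$ has infinitely many ones. The nodes whose profile is a prefix of $h$ form an infinite subtree, and König's lemma gives an accepting branch.

*Heads.* We count a node as its own descendant. A node is *alive* at time $i$ if it has a descendant of depth $i$. It is a *head* at time $i$ if it is the root, or if it is alive and has an alive sibling. The alive nodes form a tree with at most $N$ leaves, so there are at most $2N-1$ heads. A node of depth at most $i$ that is not a head at time $i$ is never one later.

Let $H_i$ list the heads at time $i$ by increasing depth, with ties broken by the order. For a head $v$, let $\mathrm{tip}_i(v)$ be the deepest common ancestor of its descendants of depth $i$. Tips only move downward. A node $v$ that is a head at times $i-1$ and $i$ *flashes* at time $i$ if the path from $\mathrm{tip}_{i-1}(v)$, exclusive, to $\mathrm{tip}_i(v)$ contains an accepting node.

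Let $m_i\ge1$ be the length of the longest common prefix of $H_{i-1}$ and $H_i$. Let $k_i$ be the least $k\le m_i$ such that $H_i[k]$ flashes at time $i$, and let $k_i=m_i$ if there is none.

*The batches.* Cut each row into $2N-1$ segments of $N$ cells and a last segment of at least $N$ cells. At time $i$, label the columns with nodes of depth $i$ as follows, allowing repetitions.

- For $k\le|H_i|$, segment $k$ carries exactly the depth-$i$ descendants of $H_i[k]$.
- Every other segment, including the last, carries all nodes of depth $i$.

Choose a map $F_i$ on columns such that the label of $F_i(j)$ at time $i-1$ is the parent of the label of $j$ at time $i$. For $k\le k_i$ we have $H_{i-1}[k]=H_i[k]$, so $F_i$ can map segment $k$ into itself. All remaining columns can be mapped into the last segment. Thus $F_i$ preserves each of the first $k_i$ segments and the interval formed by the others.

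Every self-map of a finite interval is a composition of self-maps that move each point by at most one. Indeed, adjacent transpositions together with a map identifying two neighbors generate all self-maps. There are finitely many possible maps $F_i$, so after padding with identities a fixed number $\rho$ of factors suffices, each preserving the same intervals as $F_i$.

Batch $i$ has one row per factor. Its pointers realize that factor, and its frontier is segment $k_i$. The last row receives the labels of time $i$. This yields a board, with or without idle rows. The labels on any thread form a branch of the tree.

*Fair threads.* Suppose that $\mathcal B$ accepts. Call a node *permanent* if it is a head at all sufficiently late times, and let $m\le2N-1$ be the number of such nodes. Only finitely many nodes precede them in the listing order. So the permanent nodes eventually form the first $m$ entries of $H_i$, and eventually $m_i\ge m$.

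Take an accepting branch $\gamma$ and its deepest permanent node $v$. Every subtree that leaves $\gamma$ at or below $v$ is finite. Otherwise its root would stay alive forever, and the sibling of that root on $\gamma$ would be a deeper permanent node. Hence $\mathrm{tip}_i(v)$ moves arbitrarily far down $\gamma$, and $v$ flashes infinitely often.

Let $k$ be least such that the $k$-th permanent node $v'$ flashes infinitely often. Then $\liminf_ik_i=k$, and idle rows do not affect this limit. By Lemma 3, a fair thread eventually stays in segment $k$. Its branch therefore passes through $v'$, and so through every $\mathrm{tip}_i(v')$. Since $v'$ flashes infinitely often, this branch is accepting. ∎

**Proof of Theorem 2.** *The automata.* Encode a tuple of $p$ paths as a word over $S^p$ by dropping the initial states. By downward induction we construct DPAs $\mathcal D_p$ that accept such an encoding iff the paths satisfy $\varphi_p$. The automaton $\mathcal D_n$ has $|Q|$ states.

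Suppose $p\ge2$ and $\mathcal D_p$ has $r$ states. Let $\mathcal B_p$ be the NBA over $S^{p-1}$ that guesses a path $\tau_p$ and simulates $\mathcal D_p$, or its complement if $p$ is universal. At some point it guesses an even color, forbids smaller colors from then on, and accepts on seeing the guessed one. It has $N_p\le(|S|+1)r(r+1)$ states, each recording the current state of $\tau_p$. Every finite word has a run, since the guess can be postponed. We obtain $\mathcal D_{p-1}$ from $\mathcal B_p$ by Lemma 1, followed by complementation if $p$ is universal.

Put $M_n=M\ge4$ and $M_{p-1}=2^{3M_p^2}$. Then $N_p\le M_p$ for all $p$, because

$$N_{p-1}\le(|S|+1)\,2^{M_p^2}\big(2^{M_p^2}+1\big)\le2^{3M_p^2}.$$

Also $\lambda_p\ge6M_p^2$ for all $p$. This holds for $p=n$ since $L\ge L^*$, and

$$\lambda_{p-1}=\lambda_p2^{\lambda_p}\ge6\cdot2^{6M_p^2}=6M_{p-1}^2.$$

So Lemma 6 applies to $\mathcal B_p$ with width $w_p=\lambda_p+1$. Let $\rho_p$ be the resulting batch length.

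*The strategies.* Choose a common multiple $\Lambda$ of all $w_p$ with $\Lambda\ge\rho_pw_p$ for all $p$. Player 1 sets $\mathit{go}=1$ exactly at steps $\Lambda-1,2\Lambda-1,\dots$. This divides the play into *sessions* of $\Lambda$ steps. Each consists of whole rows on every board and ends with one move of $\mathcal G$.

Every player $p$ with $2\le p<n$ makes each jump of timer $p$ count, which is possible because it sees $x_p$. If $\mathsf Q_1=\exists$, player 1 follows a fixed path satisfying $\varphi_1$. For universal $p\ge2$, player $p-1$ writes a one-segment board of width $w_p$ consisting of idle rows.

Let $p\ge2$ be existential, and consider the session that ends with the $i$-th move of copy $p$. Copies $1,\dots,p-1$ have already made their $i$-th moves. So player $p-1$ knows the first $i$ input letters of $\mathcal B_p$. It writes batch $i$ on $\beta_p$ and fills the session with idle rows. In all other sessions it writes idle rows.

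Player $p$ sees the same copies and can compute the labels. At the end of the session, it looks for a start of timer $p$ in the last row of batch $i$ and moves to the state of $\mathcal K$ recorded in that cell's label. If there is no unique such start, or that move is impossible, it moves arbitrarily.

*Correctness.* By Lemmas 4 and 6, every jump of timer $p$ has length $\lambda_p$ and every $\beta_p$ is a board of width $w_p$. So (G), (T) and (B) hold. If a promise is broken, the coalition wins.

Otherwise, the starts of each timer form a fair thread. Let $\tau_1,\dots,\tau_n$ be the paths built. We show by induction that $(\tau_1,\dots,\tau_p)$ satisfies $\varphi_p$, starting from $\mathcal K\models\varphi_0$. The step is immediate for universal $p$ and for $p=1$.

For existential $p\ge2$, the induction hypothesis says that $\mathcal B_p$ accepts the encoding of $(\tau_1,\dots,\tau_{p-1})$. By Lemma 6, the labels on the refuter's thread form an accepting run. Player $p$ follows the path guessed by that run, so $\varphi_p$ holds. For $p=n$ we obtain $\psi$, and the play of $\mathcal G$ is even. ∎

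## Appendix D. Lower Bounds

We first express timers in HyperLTL. Let $\mathcal K$ have one state for each set of propositions, all transitions into these states, and an initial state with empty label. Assume that $x,b,z$ are among the propositions.

Consider timers $2,\dots,m$ with $m\ge3$ and $\lambda_m=L$, so that $\lambda_2\ge\exp_{m-2}(L)$. A trace $\varrho_p$ supplies the three bit sequences of timer $p$, and we consider only its first jump. Let $T_p$ be rule (T) for the first jumps of $\varrho_p$ and $\varrho_{p+1}$. Define

$$E_m=\mathit{true},\qquad E_p=\forall\varrho_{p+1}.\,(E_{p+1}\to T_p).$$

By downward induction with Lemma 4, for $p<m$ the formula $E_p$ holds iff $\varrho_p$ has no jump or its first jump counts. Consequently, the first jumps of traces satisfying $E_2$ are exactly the pairs $(t,t+\lambda_2)$ with $t\ge1$.

For quantifier-free $\chi$, the formula $\forall\varrho_2.\,(E_2\to\chi)$ has a prenex form with $m-1$ alternating quantifiers $\forall\varrho_2\exists\varrho_3\cdots$ and body

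$$\big((\cdots(T_{m-1}\to T_{m-2})\cdots)\to T_2\big)\to\chi.$$

Each $T_p$ is a safety property definable in first-order logic over $(\mathbb N,<)$, and hence in LTL [20]. As in Lemma 5, all $T_p$ can be monitored together with $2^{O(m)}L$ states. If $\chi$ is a Boolean combination of safety properties, the product of all monitors is a DPA for the body. Indeed, the set of violated properties eventually stabilizes, and we color each state by the truth value that this set gives to the body.

**Proof of Theorem 3.** Take a language in $(n-2)$-EXPSPACE and a deterministic one-tape machine for it that idles after halting. Given an input, set $m=n$ and choose a polynomially large $L$ such that $\lambda_2$ exceeds the space bound by at least two.

Write the computation from position 1 on as $\#c_0\#c_1\cdots$, where each $\#c_i$ has length $\lambda_2$. The symbol at $t+\lambda_2+1$ is a fixed function of those at $t,t+1,t+2$. Using further propositions for the symbols, let $\chi$ state that:

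- $\pi_1$ spells $\#$ and the initial configuration, followed by blanks up to the next $\#$;
- an accepting state occurs on $\pi_1$;
- if $\varrho_2$ has a finite first jump $(t,u)$, the symbol at $u+1$ is the prescribed function of those at $t,t+1,t+2$, and if $t=1$, the second $\#$ is at $u$.

This is an LTL-definable Boolean combination of safety properties with monitors of polynomial size. The formula $\exists\pi_1\forall\varrho_2.\,(E_2\to\chi)$ has $n$ quantifiers in prenex form and holds iff the machine accepts. Its game $\mathcal G$ can be built in polynomial time. The assumed algorithm and Lemma 2 then decide the language in $(n-2)$-EXPTIME. ∎

**Proof of Theorem 4.** Use the propositions $a,x,b,z$, and set $m=n-1$ and $\lambda=\lambda_2$. Let $\chi$ say that, if $\varrho_2$ has a finite first jump $(t,u)$, then $a$ holds on $\pi_2$ at $t$ iff it holds on $\pi_1$ at $u$. Let $\varphi$ be the prenex form of

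$$\forall\pi_1\exists\pi_2\forall\varrho_2.\,(E_2\to\chi).$$

Its subformula $\varphi_2$ says that $a_{\pi_2}(t)=a_{\pi_1}(t+\lambda)$ for all $t\ge1$. This gives item 1. For item 2, fix a prophecy game and winning strategies $\sigma$. We show that the game has at least $2^\lambda\ge\exp_{n-2}(L)$ vertices.

For $y\in\{0,1\}^\lambda$, let $\tau^y$ be the path on which $a$ spells $0^\lambda y0^\omega$ from position 1 and all other propositions are false. Extend it to a path $e^y$ of $\mathcal K^P$ by setting the variables for $\Xi_1$ truthfully and the other prophecy variables to false.

*The prefixes $e^y[0,\lambda]$ are pairwise distinct.* We claim that player 2 answers $e^y$ with a path on which $a$ spells $y$ at positions $1,\dots,\lambda$. Otherwise the first two paths violate $\varphi_2$. Each existential path under $\sigma$ depends only on the earlier paths. So the remaining universal paths can be chosen one after another to keep every $\varphi_p$ false, each with truthful prophecy variables. The resulting $\sigma$-play satisfies $\mathit{Prem}\land\neg\psi$, a contradiction.

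The first $\lambda$ moves of player 2 depend only on $e^y[0,\lambda]$. This prefix therefore determines $y$.

*Distinct prefixes need distinct vertices.* For each $y$, choose a play, not necessarily consistent with $\sigma$, whose first path is $e^y$ and which satisfies $\mathit{Prem}\land\neg\psi$. To obtain one, choose a second path violating $\varphi_2$, then further paths violating $\psi$, and set the prophecy variables truthfully. None of these plays is even.

Suppose that the plays for some $y\ne y'$ are in the same vertex after each copy has made $\lambda$ moves. Join the beginning of the play for $y$ to the remainder of the play for $y'$. The result is not even, so it satisfies $\mathit{Prem}$.

Since $\tau^y$ and $\tau^{y'}$ agree up to position $\lambda$, the first path of the joined play projects to $\tau^{y'}$. By $\mathit{Prem}$, it must then equal $e^{y'}$. But it begins with $e^y[0,\lambda]\ne e^{y'}[0,\lambda]$, a contradiction. Hence the $2^\lambda$ vertices are distinct. ∎
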